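# Logarithmic Lower Bounds for Randomized Self-Stabilization and the Cost of Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic local algorithm can be made self-stabilizing without asymptotic loss of time. We show that this fails for randomized algorithms, and already for constant-time randomized rounding. We work in the synchronous message passing model with private coins, where everything except the input labels can be corrupted. Our main results are as follows.

- Randomized self-stabilizing sinkless orientation requires $\Omega(\log_\Delta n)$ rounds for every $\Delta\ge3$, even with unbounded messages and memory. This is tight, and for constant $\Delta$ it is exponentially larger than the fault-free randomized complexity.
- Randomized self-stabilizing $\alpha$-approximation of domatic partition or edge cover packing requires $\Omega(\log n/\log\alpha)$ rounds. Without faults, randomized rounding achieves $\alpha=O(\log n)$ in $O(1)$ rounds.
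- If a locally checkable problem on bounded-degree graphs has randomized self-stabilizing runtime $o(\log n)$, then it has constant locality in the online-LOCAL model. If the algorithm also becomes silent in this time, then the problem has a deterministic $O(\log^* n)$-round algorithm.

In contrast, every deterministic algorithm with a known runtime bound $T$ and $b$-bit messages can be made self-stabilizing with runtime $2T+1$ and $O(b+\log T)$-bit messages.

**Keywords and phrases** self-stabilization, randomized rounding, lower bounds, sinkless orientation

## 1 Introduction

A self-stabilizing algorithm [12] must reach a correct output from an arbitrary state and then keep that output. For approximation algorithms, keeping the output is a difficulty of its own, because a node cannot see whether the current solution is good.

Emek, Gil, and Harlev [13] overcome this difficulty by storing a dual solution that certifies the approximation ratio locally. They obtain self-stabilizing versions of three primal-dual algorithms, with the fault-free runtime and small messages. They close by asking about algorithms that round a fractional solution.

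Randomized rounding appears to suit this setting. It takes constant time, a violated constraint is often detected locally, and the nodes involved can toss their coins again. We show that nevertheless it cannot in general be made self-stabilizing at comparable speed, by this or any other method.

For example, randomized rounding gives an $O(\log n)$-approximate domatic partition of any graph in $O(1)$ rounds. We prove that a self-stabilizing algorithm needs $\Omega(\log n/\log\log n)$ rounds for any polylogarithmic ratio. With constant runtime, its ratio is $n^{\Omega(1)}$ (Theorem 4.6).

These bounds follow from our main result, Theorem 4.1. It states that randomized self-stabilizing algorithms for sinkless orientation need $\Omega(\log_\Delta n)$ rounds, as deterministic algorithms do. The algorithm may keep changing its internal state and tossing coins forever. The bound holds even if the algorithm only has to succeed with probability greater than $e^{-\sqrt n/36}$, and only has to keep its output for as long as it took to find it.

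The proof shows that a fast self-stabilizing algorithm implicitly defines local certificates, similar in role to the dual solutions of [13]. Certified partial solutions can be extended and combined without limit, which sinkless orientation does not allow. The first part of this argument applies to locally checkable problems in general (Theorem 4.7).

Deterministic rounding meets no such obstacle. Theorem 4.8 gives a simple compiler that preserves runtime and logarithmic message size, up to constant factors, for deterministic algorithms with a known polynomial runtime bound.

### 1.1 Model

We use the model of [13]. The network is an $n$-node graph of maximum degree at most $\Delta$. Each node has an incorruptible *label*. It contains a port numbering, the node's input, a unique identifier from $\{1,\dots,n^2\}$, and the values $n$ and $\Delta$.

All nodes run the same state machine in synchronous rounds. In a round, a node updates its state using its label and fresh private coins, sends messages, and receives messages. States are finite strings of unbounded length. They include the received messages and an output register. The vector of states is the *global state*, and the vector of outputs is the *configuration*. Time $t$ is the end of round $t$.

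An algorithm *stabilizes in $T$ rounds with probability $p$* if the following holds for every valid labeled graph and every initial global state. With probability at least $p$, the configuration at time $T$ is feasible and never changes afterwards. The *runtime* is the least such $T$ for $p=1/2$. By Markov's inequality, our lower bounds also apply to expected stabilization time. For an $\alpha$-approximation algorithm, feasible means $\alpha$-approximate.

### 1.2 Related Work

The rollback compiler of Awerbuch and Varghese [3] makes a deterministic $T$-round algorithm self-stabilizing in $O(T)$ rounds by storing and exchanging its whole history. See [19] for an exposition. The compiler does not cover randomized algorithms, since stored coins can be corrupted. Bitton et al. [5] give a randomized transformer with small messages for a restricted class of locally checkable problems. Devismes et al. [10] refine rollback for asynchronous systems and note that incremental updates and hashing reduce its communication. Our compiler is an incremental form of rollback with a worst-case bound on every message.

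Without faults, sinkless orientation has randomized complexity $\Theta(\log_\Delta\log n)$ and deterministic complexity $\Theta(\log_\Delta n)$ [6, 8, 18]. To our knowledge, the best previous lower bound for randomized self-stabilizing algorithms was the inherited $\Omega(\log_\Delta\log n)$. That bound is trivial for $\Delta\ge\log n$, which is the range in which randomized rounding works. Ghaffari et al. [17] identified rounding as the central obstacle to distributed derandomization. The rounding algorithm for domatic partition is due to Feige et al. [15], and a distributed version appears in [22].

Our proof draws on several earlier ideas. Chang and Pettie [9] use the Lovász local lemma to run a randomized algorithm on graphs much larger than it was designed for. We apply this idea repeatedly while preserving outputs.

Brandt and Göttlicher [7] prove a superconstant lower bound for sinkless orientation in the online-LOCAL model [1] by repeatedly doubling a distance. A related doubling argument for dynamic orientations appears in [11]. Our Claims 4.3 and 4.4 form a qualitative counterpart of the result of [7], and the doubling idea is taken from there. We give a short proof that allows the input colorings we need. One of its axioms is modeled on the games of Marks [21].

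Finally, Theorem 4.7(2) follows the pattern of the deterministic gap theorem of [8] and of local mending [4].

## 2 Preliminaries

**Locality.** Let $B(v,t)$ be the ball of radius $t$ around $v$. Isomorphisms of balls must preserve the center, the inputs, and the degrees in the ambient graph. The state of $v$ at time $t$ is determined by $B(v,t)$ together with the labels, initial states, and coins of its nodes.

A problem is *$r$-checkable*, for $r\ge1$, if a configuration is feasible exactly when every node is *happy*. Here the happiness of $v$ depends only on $B(v,r)$ and the inputs and outputs in it. Outputs may be attached to half-edges. Happiness does not depend on identifiers, port numbers, or $n$.

**The local lemma.** We use the following form [2]. Consider finitely many events, each of probability at most $q$ and each mutually independent of all but at most $M-1$ of the others. If $eqM\le1$, then with positive probability none of them occurs.

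**Post-processing.** Suppose that a solution to one problem can be computed from a solution to another, using the labels and outputs within distance 1. A self-stabilizing algorithm for the second problem then solves the first with two additional rounds. Each node appends its label and current output to every message, and recomputes the derived output in every round.

**Marked graphs.** A *marking* is either a proper coloring of the nodes in black and white or a proper $\Delta$-coloring of the edges. It is given as input. We always provide only one of the two kinds.

Let $\mathbb T$ be the infinite $\Delta$-regular tree, where $\Delta\ge3$. Let $H^{\rm tree}_n$ be the subtree formed by its first $n$ nodes in breadth-first order.

If $2\Delta$ divides $n$, define $H^{\rm reg}_n$ as follows. Properly color the edges of $H^{\rm tree}_{n/(2\Delta)}$ with $\mathbb Z_\Delta$, and take $2\Delta$ copies indexed by $\mathbb Z_\Delta\times\{0,1\}$. Whenever color $i$ is missing at a node $v$, join $(v,j,0)$ to $(v,j+i,1)$ by an edge of color $i$, for every $j$.

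The resulting graph is $\Delta$-regular and properly edge-colored. It is bipartite, with sides given by the parity of the depth plus the last index. It is connected because a leaf misses two consecutive colors. Thus both $H^{\rm tree}_n$ and $H^{\rm reg}_n$ admit both kinds of marking.

## 3 Our Technique

Consider an algorithm that stabilizes in $T$ rounds. We call a node certified if it is happy and its output is very likely to be the same $T$ rounds later. This property depends only on the ball of radius $T$, however complicated the algorithm is.

Running the algorithm for $T$ rounds is likely to certify any given node. It is also likely to preserve the output of any given node that is already certified. By the local lemma, some outcome does both for arbitrarily many nodes at once. We can therefore extend certified partial solutions indefinitely, without accumulating error and on graphs with far more than $n$ nodes.

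To make this precise, fix an $r$-checkable problem, values $n$ and $\Delta\ge3$, an algorithm $\mathtt{Alg}$, and an integer $T\ge r$. Set

$$M=\Delta^{7T},\qquad \varepsilon=\frac1{6M}.$$

A ball of radius $6T$ has at most $M$ nodes. A *palette* is a set $J\subseteq\{1,\dots,n\}$ of $M$ identifiers.

Let $G$ be a finite or countable graph with inputs and maximum degree at most $\Delta$. A *$J$-scene* on $G$ gives every node a port numbering, a state, and an identifier from $J$. Distinct nodes within distance $4T$ must have distinct identifiers. Any partial scene that obeys this rule extends greedily to all of $G$.

We can run $\mathtt{Alg}$ from a scene $\sigma$, with the fixed value $n$ in all labels regardless of the size of $G$. Let $\sigma_t$ be the random scene at time $t$, so that $\sigma_0=\sigma$. Define

$$\mathrm{risk}(\sigma,v)=\Pr[\,v\text{ is unhappy in }\sigma_0,\text{ or its outputs in }\sigma_0\text{ and }\sigma_T\text{ differ}\,],$$

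$$\mathrm{fail}(\sigma,v)=\Pr[\,v\text{ is unhappy in }\sigma_T,\text{ or its outputs in }\sigma_T\text{ and }\sigma_{2T}\text{ differ}\,].$$

The first quantity depends only on the restriction of $\sigma$ to $B(v,T)$, and the second only on its restriction to $B(v,2T)$. Since coins are fresh,

$$\mathrm{fail}(\sigma,v)=\mathbb E[\mathrm{risk}(\sigma_T,v)].\tag{1}$$

A node $v$ is *certified* in $\sigma$ if $\mathrm{risk}(\sigma,v)\le\varepsilon$. In particular, a certified node is happy. We call $\mathtt{Alg}$ *$J$-reliable* on $G$ if $\mathrm{fail}(\sigma,v)\le\varepsilon^2$ for every $J$-scene $\sigma$ on $G$ and every node $v$.

▶ **Lemma 3.1.** *Let $\mathtt{Alg}$ be $J$-reliable on $G$, let $\sigma$ be a $J$-scene, and let $W$ be a finite set of nodes. There is a $J$-scene $\sigma'$ with the same labels in which all nodes of $W$ are certified. Moreover, every node of $W$ that is certified in $\sigma$ has the same output in $\sigma'$.*

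**Proof.** For $v\in W$, let $A_v$ be the event that at least one of the following occurs:

- $v$ is not certified in $\sigma_T$;
- $v$ is certified in $\sigma$ and has a different output in $\sigma_T$.

The first has probability at most $\varepsilon$, by (1) and Markov's inequality. The second has probability at most $\varepsilon$ by definition.

The event $A_v$ is determined by the coins of the nodes in $B(v,2T)$. It is therefore mutually independent of the events $A_u$ with $u\notin B(v,4T)$. Since $e\cdot2\varepsilon\cdot M<1$, the local lemma gives an outcome that avoids all these events. Let $\sigma'$ be the value of $\sigma_T$ in this outcome. ◀

The next lemma derives reliability from a very weak global guarantee.

▶ **Lemma 3.2.** *Let $J_1,\dots,J_K$ be disjoint palettes. For each $i$, let $\sigma^i$ be a $J_i$-scene on a graph $G_i$, and let $v_i$ satisfy $\mathrm{fail}(\sigma^i,v_i)>\varepsilon^2$. Suppose that an $n$-node graph $H$ has pairwise disjoint balls $B_H(w_i,2T)$ isomorphic to the balls $B_{G_i}(v_i,2T)$.*

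*Then $H$ has unique identifiers from $\{1,\dots,n\}$, a port numbering, and an initial global state for which*

$$\Pr[\text{the configurations at times }T\text{ and }2T\text{ are equal and feasible}]\le e^{-\varepsilon^2K}.$$

**Proof.** Copy $\sigma^i$ onto the ball around $w_i$. The copied identifiers are distinct within each ball, by the definition of a scene, and different balls use disjoint palettes. Give the other nodes the unused identifiers, with arbitrary ports and states.

The event defining $\mathrm{fail}$ has probability greater than $\varepsilon^2$ at each $w_i$. These $K$ events depend on disjoint sets of coins, so they are independent. The event in the statement excludes all of them. ◀

## 4 Results

### 4.1 Sinkless Orientation

In *sinkless orientation*, each node declares each of its edges to be incoming or outgoing. A node is happy if it agrees with its neighbors on the direction of every incident edge and, when its degree is $\Delta$, has an outgoing edge. This problem is 1-checkable.

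▶ **Theorem 4.1.** *Let $\Delta\ge3$, and let $T$ be an integer with $1\le T\le\frac1{60}\log_\Delta n$. Let $H$ be $H^{\rm tree}_n$ or, if $2\Delta$ divides $n$, $H^{\rm reg}_n$, equipped with either kind of marking. For every randomized algorithm, there are unique identifiers from $\{1,\dots,n\}$, a port numbering, and an initial global state on $H$ for which*

$$\Pr[\text{the configurations at times }T\text{ and }2T\text{ are the same sinkless orientation}]\le e^{-\sqrt n/36}.$$

*Consequently, every self-stabilizing algorithm for sinkless orientation on $H$ has runtime at least $\frac1{60}\log_\Delta n-1$.*

The bound is tight, by applying rollback [3] to the deterministic $O(\log_\Delta n)$-round algorithm of [18].

**Overview of the proof.** An algorithm that violates the theorem is reliable on $\mathbb T$. Its certified partial orientations can then be extended to any edge, and can be combined whenever they are far apart. We show that the distance needed for combining can always be halved. Once it reaches 1, we can assemble a sink.

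**Patterns.** Fix a marking of $\mathbb T$ of the given kind. Let $\Gamma$ be the group of automorphisms that preserve it.

An *arc* $(u,v)$ is an edge directed toward its *head* $v$. It *points to* every edge in the component of $v$ that remains after deleting $\{u,v\}$. Two arcs *face each other* if each points to the edge of the other. Distances between arcs or edges are measured in the line graph. Thus the distance between two facing arcs is one more than the distance between their heads.

We use two elementary facts about an edge $e=\{u,v\}$.

- **(F1)** An arc faces $(u,v)$ if and only if it lies on $v$'s side of $e$ and points to $e$.
- **(F2)** If arcs $a$ and $a'$ point to $e$ from opposite sides, then they face each other, and $\mathrm{dist}(a,a')=\mathrm{dist}(a,e)+\mathrm{dist}(e,a')$.

A *pattern* is a finite set of arcs, any two of which face each other. Patterns $P$ and $Q$ are *$D$-apart* if every arc of $P$ faces every arc of $Q$ and is at distance at least $D$ from it. In that case $P\cup Q$ is a pattern.

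For an integer $D\ge1$, a *$D$-system* is a $\Gamma$-invariant family $\mathcal R$ of patterns that contains $\emptyset$ and satisfies the following conditions.

- **(S1)** No member contains all $\Delta$ arcs entering a node.
- **(S2)** If $P,Q\in\mathcal R$ are $D$-apart, then $P\cup Q\in\mathcal R$.
- **(S3)** Suppose that all arcs of $P\in\mathcal R$ point to an edge $\{u,v\}$. Let $P_u$ and $P_v$ be the parts of $P$ on $u$'s side and on $v$'s side. Then $P_v\cup\{(u,v)\}\in\mathcal R$ or $P_u\cup\{(v,u)\}\in\mathcal R$.

Both sets in (S3) are patterns, by (F1).

**Analysis.** We first obtain a system from a reliable algorithm.

▷ **Claim 4.2.** If $\mathtt{Alg}$ is $J$-reliable on $\mathbb T$, then a $D$-system exists for every $D\ge6T+2$.

**Proof.** Say that a $J$-scene *realizes* a pattern $P$ if the head of every arc of $P$ is certified and declares that arc incoming. Let $\mathcal R$ be the family of realizable patterns. It contains $\emptyset$. It is $\Gamma$-invariant, since automorphisms in $\Gamma$ carry scenes to scenes and preserve risk. Condition (S1) holds because certified nodes are happy.

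For (S2), take scenes realizing $P$ and $Q$. Let $X$ and $Y$ be the unions of the radius-$T$ balls around the heads of $P$ and of $Q$, respectively. The heads of $P$ are at distance at least $6T+1$ from those of $Q$, so $X$ and $Y$ are more than $4T$ apart.

Use the first scene on $X$ and the second on $Y$, and extend greedily to a $J$-scene. The radius-$T$ ball of every head is as it was in the scene it came from. Hence the new scene realizes $P\cup Q$.

For (S3), apply Lemma 3.1 to a scene realizing $P$, with $W$ consisting of $u$, $v$, and the heads of $P$. The resulting scene still realizes $P$. In it, $u$ and $v$ are certified, so they agree on a direction for their edge. The scene therefore realizes one of the two patterns in (S3). ◁

▷ **Claim 4.3.** If a $2D$-system exists, then a $D$-system exists.

**Proof.** Let $\mathcal R$ be a $2D$-system. Define

$$\mathcal R'=\{\text{patterns }P:\ P\cup Q\in\mathcal R\text{ for every }Q\in\mathcal R\text{ that is }D\text{-apart from }P\}.$$

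This family is $\Gamma$-invariant and contains $\emptyset$. Taking $Q=\emptyset$ shows that $\mathcal R'\subseteq\mathcal R$, which gives (S1).

For (S2), let $P_1,P_2\in\mathcal R'$ be $D$-apart, and let $Q\in\mathcal R$ be $D$-apart from $P_1\cup P_2$. Then $P_2\cup Q$ belongs to $\mathcal R$ and is $D$-apart from $P_1$. Hence $P_1\cup P_2\cup Q\in\mathcal R$, as required.

For (S3), let all arcs of $P\in\mathcal R'$ point to $e=\{u,v\}$. Put

$$\widehat P_v=P_v\cup\{(u,v)\},\qquad \widehat P_u=P_u\cup\{(v,u)\}.$$

Suppose that neither pattern belongs to $\mathcal R'$. Then for each $w\in\{u,v\}$ there is a pattern $Q_w\in\mathcal R$ that is $D$-apart from $\widehat P_w$ and satisfies

$$\widehat P_w\cup Q_w\notin\mathcal R.\tag{2}$$

By (F1), the arcs of $Q_w$ lie on $w$'s side of $e$ and point to $e$. Their distance from $e$ is at least $D$. By (F2), $Q_u$ and $Q_v$ are $2D$-apart, so $Q=Q_u\cup Q_v$ belongs to $\mathcal R$.

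The patterns $P$ and $Q$ are $D$-apart. For arcs on the same side of $e$, this holds by the choice of $Q_u$ and $Q_v$. For arcs on opposite sides, it follows from (F2). Since $P\in\mathcal R'$, we obtain $P\cup Q\in\mathcal R$.

All arcs of $P\cup Q$ point to $e$. Condition (S3) for $\mathcal R$ now puts $\widehat P_v\cup Q_v$ or $\widehat P_u\cup Q_u$ in $\mathcal R$. This contradicts (2). ◁

▷ **Claim 4.4.** No 1-system exists.

**Proof.** Let $\mathcal R$ be a 1-system. By (S3) with $P=\emptyset$, there is an arc $(u,v)$ with $\{(u,v)\}\in\mathcal R$. In fact, every edge has such an arc.

If the marking colors nodes, then $\Gamma$ maps $(u,v)$ to every arc entering $v$. If it colors edges, then every edge is reversed by some element of $\Gamma$, so all single arcs form members of $\mathcal R$. In both cases, $\{a\}\in\mathcal R$ for every arc $a$ entering $v$.

These $\Delta$ arcs face each other at distance 1. Repeated use of (S2) puts their union in $\mathcal R$, contradicting (S1). ◁

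**Proof of Theorem 4.1.** Suppose that the algorithm were $J$-reliable on $\mathbb T$ for some palette $J$. Claim 4.2 would give a $D$-system with $D$ a power of two. Claim 4.3 would then give a 1-system, contradicting Claim 4.4. So for every palette $J$, some $J$-scene on $\mathbb T$ has a node with $\mathrm{fail}>\varepsilon^2$.

It remains to place many such scenes in $H$. Note that $M\le n^{7/60}\le n^{1/8}$. Call a node of $H$ *deep* if its ball of radius $2T+1$ induces a tree and consists of nodes of degree $\Delta$.

We claim that $H$ has at least $n/M$ deep nodes. Consider $H^{\rm tree}_m$ with $m\ge M$, and let $o$ be its root. Let $R\ge6T$ be the largest radius for which it contains $B_{\mathbb T}(o,R)$. All nodes of $B_{\mathbb T}(o,R-2T-2)$ are deep. Since $2T+3\le6T$,

$$m<|B_{\mathbb T}(o,R+1)|\le M\,|B_{\mathbb T}(o,R-2T-2)|.$$

This proves the claim for $H^{\rm tree}_n$. For $H^{\rm reg}_n$, apply it to each copy with $m=n/(2\Delta)\ge M$. No added edge touches the ball of radius $2T+1$ around a deep node.

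Now greedily select $K=\lceil n/M^2\rceil$ deep nodes at pairwise distances greater than $4T+2$. This is possible because each selection excludes at most $M$ nodes. Their balls of radius $2T+1$ are disjoint.

Every marked radius-$2T$ ball of $\mathbb T$ is isomorphic to the ball around any given deep node or around one of its neighbors. Moreover, $KM\le n/M+M\le n$, so there are $K$ disjoint palettes. Lemma 3.2 therefore bounds the probability by

$$\exp(-\varepsilon^2K)\le\exp\!\left(-\frac{n}{36M^4}\right)\le\exp\!\left(-\frac{\sqrt n}{36}\right).$$

For the runtime bound, take $T=\lfloor\frac1{60}\log_\Delta n\rfloor$. If $T=0$, there is nothing to prove. Otherwise $n\ge3^{60}$, and the probability above is less than $1/2$. ◀

▶ **Corollary 4.5.** *For $\Delta\ge3$, every randomized self-stabilizing algorithm for $\Delta$-coloring $n$-node trees of maximum degree $\Delta$ has runtime at least $\frac1{60}\log_\Delta n-3$.*

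**Proof.** We use the reduction of [6] on $H^{\rm tree}_n$ with an edge marking. A node of degree $\Delta$ and color $i$ directs its edge of color $i$ outward. Adjacent nodes have different colors, so no edge is claimed twice. Orient the remaining edges by identifier, and apply Theorem 4.1 with post-processing. ◀

For sufficiently large constant $\Delta$, the fault-free randomized complexity of this coloring problem is $O(\log\log n)$ [8].

### 4.2 Randomized Rounding

We consider three optimization problems.

- In *domatic partition*, nodes are colored with positive integers. The goal is to maximize the largest $k$ such that each of the colors $1,\dots,k$ forms a dominating set. A partition into dominating sets with other color names can be put in this form by post-processing, since every node sees all the names.
- In *edge cover packing*, the graph has no isolated nodes and the edges are colored. The goal is the same, with edge covers in place of dominating sets. Both endpoints output the color of an edge.
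- In *load balancing*, the edges are oriented so as to minimize the maximum in-degree.

**The fault-free algorithms.** We recall why these problems are easy without faults [15, 22]. For domatic partition, let $s(u)=\deg(u)+1$. Each node $v$ computes

$$k_v=\max\left\{1,\ \left\lfloor\min_{u\in B(v,1)}\frac{s(u)}{3\ln n}\right\rfloor\right\}.$$

It then rounds the uniform fractional assignment on $\{1,\dots,k_v\}$ by picking one color at random.

Let $k=\min_v k_v$. Every node of $B(u,1)$ picks a given color $j\le k$ with probability at least $\min\{1,3\ln n/s(u)\}$. So $u$ misses color $j$ with probability at most $n^{-3}$, and the value is at least $k$ with probability at least $1-1/n$. The optimum is at most $\min_u s(u)\le6k\ln n$. This is an $O(1)$-round $(6\ln n)$-approximation on every graph.

The same argument works for edge cover packing, with each edge using the smaller degree of its endpoints.

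For load balancing on $\Delta$-regular graphs, splitting every edge equally is an optimal fractional solution. By Hoeffding's inequality, rounding it at random gives ratio $1+2\sqrt{(\ln n)/\Delta}$ with probability at least $1-1/n$.

▶ **Theorem 4.6.** *The following statements hold with unbounded messages.*

1. *Let $\alpha\ge2$ and $d=\lfloor3\alpha\rfloor+1$, and let $n$ be a multiple of $2d(d+2)$. Every randomized self-stabilizing $\alpha$-approximation algorithm for domatic partition or edge cover packing on connected $n$-node graphs has runtime at least $\frac1{120}\log_d n-3$.*
2. *For $6\le\alpha\le n$, edge cover packing has a deterministic self-stabilizing $\alpha$-approximation algorithm with runtime $O(\log n/\log\alpha)$.*
3. *Let $\Delta\ge4$ be even, and let $n$ be a multiple of $2\Delta$. Every randomized self-stabilizing algorithm with ratio below 2 for load balancing on connected $\Delta$-regular $n$-node graphs has runtime at least $\frac1{60}\log_\Delta n-3$.*

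For polylogarithmic $\alpha$, part (1) gives $\Omega(\log n/\log\log n)$ rounds for infinitely many $n$. For $\Delta=\Theta(\log^2n)$, part (3) gives the same bound for improving on the trivial ratio 2. Randomized rounding achieves ratio $1+o(1)$ on these graphs.

**Proof.** *(1)* For edge cover packing, take $H^{\rm reg}_n$ of degree $d$, with a node marking. Its edges split into $d$ perfect matchings, so the optimum is $d$. An $\alpha$-approximation has value at least $d/\alpha>3$.

Direct the edges of color 1 from white to black, and all other edges from black to white. Every node has edges of colors 1 and 2, so this orientation is sinkless. The bound follows from Theorem 4.1.

For domatic partition, let $n'=2n/(d+2)$, which is a multiple of $2d$. Take $H=H^{\rm reg}_{n'}$ of degree $d$, with a node marking. Define a graph $G$ on the node set $V(H)\cup E(H)$. Each $e\in E(H)$ is adjacent to its two endpoints and to the other edges at its white endpoint. The graph $G$ is connected and has $n\le(n')^2$ nodes.

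Every perfect matching of $H$ is a dominating set of $G$. So the optimum is at least $d$, and an $\alpha$-approximation has value at least 4.

Direct $e\in E(H)$ from white to black if its color is 1 or 2, and from black to white otherwise. The closed neighborhood in $G$ of a node $v\in V(H)$ consists of $v$ and its incident edges. Hence at least three of the colors $1,2,3,4$ appear on these edges, and $v$ has an outgoing edge.

An algorithm on $G$ can be simulated round for round on $H$. Each white node simulates itself and its incident edges, and each black node simulates itself. The edge at port $p$ of the white node with identifier $i\le n'$ receives identifier $n'+(i-1)d+p\le2n$. Ports are assigned by a fixed local rule. Theorem 4.1 and post-processing give runtime at least

$$\tfrac1{60}\log_dn'-3\ \ge\ \tfrac1{120}\log_dn-3.$$

*(2)* We use Lemma 2.1 of [18]. If each of $N$ nodes has at least $h\ge3$ incident edges or half-edges, then a deterministic $O(\log_hN)$-round algorithm orients them so that every node has an outgoing one.

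Let $h=\lfloor\alpha/2\rfloor$. Split each node $v$ of degree at least $h$ into $\lfloor\deg(v)/h\rfloor$ virtual nodes, each holding at least $h$ of its edges. Edges to nodes of smaller degree become half-edges. Run the cited algorithm on these at most $n^2$ virtual nodes.

Each original node colors its outgoing edges $1,2,3,\dots$ in order. Then every edge that is uncolored, or has an endpoint of degree below $h$, is given color 1.

Let $\delta$ be the minimum degree, which is an upper bound on the optimum. If $\delta\ge h$, the value is at least $\lfloor\delta/h\rfloor\ge\delta/\alpha$. Otherwise the optimum is below $\alpha$, and color 1 is an edge cover. Rollback [3] makes this algorithm self-stabilizing.

*(3)* An Eulerian orientation of $H^{\rm reg}_n$ has maximum in-degree $\Delta/2$. A ratio below 2 therefore forces every in-degree below $\Delta$, so the orientation is sinkless. Apply Theorem 4.1. ◀

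### 4.3 General Locally Checkable Problems

Fix constants $\Delta\ge3$ and $r$. Let $\mathcal G$ be the class of all graphs, or of all forests, with maximum degree at most $\Delta$ and node inputs from a finite set.

In the *online-LOCAL* model [1], nodes are presented one at a time. An algorithm of locality $t$ sees the radius-$t$ ball of the presented node, remembers everything it has seen, and must fix that node's output irrevocably.

Call a node *quiet* if it is happy and, with probability 1, its state is unchanged by the next round. This depends only on its ball of radius $r$. An algorithm *becomes silent in $T$ rounds* if, from every global state, all nodes are quiet at time $T$ with probability at least $1/2$.

▶ **Theorem 4.7.** *Let $\Pi$ be an $r$-checkable problem that has a randomized self-stabilizing algorithm on $\mathcal G$ with runtime $o(\log n)$.*

1. *$\Pi$ has a deterministic online-LOCAL algorithm on $\mathcal G$ with constant locality.*
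2. *If the algorithm becomes silent in $o(\log n)$ rounds, then $\Pi$ has a deterministic algorithm, and hence a deterministic self-stabilizing algorithm, on $\mathcal G$ with runtime $O(\log^*n)$.*

**Proof.** In each part, fix one large $n$ and an integer $T$ with $r\le T\le\frac1{60}\log_\Delta n$ that bounds the relevant time. From now on, $n$ and $T$ are constants. Let $G\in\mathcal G$ have an arbitrary number $N$ of nodes.

*(1)* Take $K=\lceil n/M^2\rceil$ disjoint palettes. Suppose that, for each of them, reliability fails at some node of some graph in $\mathcal G$. Form the disjoint union of the radius-$(2T+1)$ balls around these nodes, and pad it to $n$ nodes with isolated nodes. This graph belongs to $\mathcal G$, and Lemma 3.2 contradicts the runtime bound. So there is one palette $J$ for which the algorithm is reliable on all of $\mathcal G$.

The online algorithm stores a partial $J$-scene on the union of the radius-$2T$ balls of the presented nodes. It maintains the invariant that each presented node is certified and has its committed output.

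When $v$ is presented, the algorithm extends the scene greedily to $B(v,2T)$. Locality $6T+1$ suffices for this step. By Lemma 3.1, there is a choice of states that certifies all presented nodes, including $v$, and preserves the earlier outputs. These conditions depend only on the stored region, so the algorithm can make such a choice. It then commits to the output of $v$. After the last step, every node is certified and hence happy.

*(2)* In $O(\log^*N)$ rounds, compute a distance-$14T$ coloring of $G$ with at most $M^3\le n$ colors [20]. Use these colors as identifiers. We insert the nodes of $G$ one at a time, maintaining ports and states under which every node of the current induced subgraph is quiet.

Insert a node $v$ with an arbitrary state, and call the new graph $G'$. All balls below are taken in $G'$. Only nodes in $B(v,r+1)$ can fail to be quiet.

Consider running the algorithm on $G'$ for $T$ rounds. Changes spread by at most one hop per round, so almost surely they remain inside $B(v,T+r+1)$. Hence all nodes outside $B(v,T+2r+1)$ stay quiet.

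Whether the other nodes are quiet at time $T$ depends only on $B(v,2T+3r+1)\subseteq B(v,6T)$. The subgraph induced by $B(v,6T+1)$ has distinct identifiers and can be padded to an $n$-node graph in $\mathcal G$. On that graph, all nodes are quiet at time $T$ with probability at least $1/2$.

It follows that some reassignment of the states in $B(v,T+r+1)$ makes all of $G'$ quiet. Such a reassignment can be chosen by inspecting $B(v,6T+1)$.

Nodes of one color are more than $14T$ apart, so they can be inserted simultaneously. Processing all colors takes a constant number of rounds and leaves every node happy. Rollback [3] gives the self-stabilizing version. ◀

### 4.4 Deterministic Rounding with Small Messages

▶ **Theorem 4.8.** *Let $\mathtt{Alg}$ be a deterministic fault-free algorithm with $b$-bit messages that terminates within $T$ rounds, where $T$ is known to the nodes. There is a deterministic self-stabilizing algorithm with the same output, runtime at most $2T+1$, and messages of $2b+2\lceil\log_2T\rceil+O(1)$ bits.*

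**Overview of the algorithm.** For each neighbor $u$, a node stores two arrays of $T$ messages of $\mathtt{Alg}$, called $\mathtt{in}[u]$ and $\mathtt{sent}[u]$. Each message of the new algorithm carries two cells of $\mathtt{sent}[u]$. One is chosen cyclically and repairs the neighbor's copy. The other corrects the earliest cell that is inconsistent with the sender's view.

**Algorithm 1** One round at node $v$.

```
1: for each pair (i, μ) just received from a neighbor u: in[u][i] = μ
2: for each neighbor u and each i = 1, ..., T:
       want[u][i] = the round-i message of Alg to u,
                    given the label of v and in[·][1..i-1]
3: out(v) = the output of Alg, given the label of v and in[·][1..T]
4: c = (c mod T) + 1
5: for each neighbor u:
6:     j = the least index with sent[u][j] ≠ want[u][j], or 1 if there is none
7:     sent[u][j] = want[u][j]
8:     send (j, sent[u][j]) and (c, sent[u][c]) to u
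```

**Proof of Theorem 4.8.** We inspect the arrays just after line 1. Call cell $i$ of the link from $v$ to $u$ *synchronized* if $u.\mathtt{in}[v][i]=v.\mathtt{sent}[u][i]$.

A cell transmitted in one round is synchronized in the next. It then stays synchronized, because every change to it is transmitted. The counter $c$ visits all indices in the first $T$ rounds. So all cells are synchronized from round $T+1$ onward.

We show by induction on $i$ that, from round $T+1+i$ onward, cells $1,\dots,i$ of all $\mathtt{in}$ and $\mathtt{sent}$ arrays agree with the fault-free execution. The case $i=0$ is vacuous.

Assume the statement for some $i<T$, and consider any round $t\ge T+1+i$. The first $i+1$ cells of every $\mathtt{want}$ array are correct. If cell $i+1$ of a $\mathtt{sent}$ array is wrong, it is the first mismatch, and line 7 corrects it. Line 7 cannot spoil any of the first $i+1$ cells. By synchronization, the corresponding $\mathtt{in}$ cells are correct in round $t+1$.

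Thus all outputs are correct from round $2T+1$ onward. The message size follows from line 8. ◀

Applying Theorem 4.8 to the deterministic rounding algorithms of [16] and [14, Theorems 1.2 and 1.3] gives self-stabilizing algorithms with $O(\log n)$-bit messages. For any constant $\eta>0$, they inherit the following guarantees:

- a $(2+\eta)$-approximation of maximum matching in $O(\log^2\Delta+\log^*n)$ rounds;
- an $O(\log\Delta)$-approximation of minimum dominating set in $\widetilde O(\log^3\Delta+\log^*n)$ rounds;
- a $(1+\eta)\Delta$-approximation of maximum weight independent set in $O(\log^2(\Delta W)+\log^*n)$ rounds, for integer weights with a known bound $W\le\mathrm{poly}(n)$.

The compiler stores $O(Tb)$ bits per incident edge. The algorithms of [13] avoid this factor of $T$.

## 5 Discussion

The question of [13] about rounding has different answers for deterministic and randomized algorithms. Deterministic rounding keeps its runtime and its small messages. Randomized rounding can lose a factor of $\Omega(\log n/\log\log n)$, so no general compiler for randomized algorithms can have a smaller slowdown.

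Several questions remain open. Our approximation lower bounds concern objectives determined by the worst node. They do not decide whether a similar loss occurs for sum objectives, such as minimum dominating set. We also do not know whether silence is needed in Theorem 4.7(2). Finally, Lemmas 3.1 and 3.2 both use the independence of the nodes' coins, so the power of a shared coin is not settled here.
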